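# BEYOND EXPLORING STARTS AND PROJECTIONS: OPTIMAL RATES FOR f-REGULARIZED POLICY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze f-PG, the stochastic policy gradient method that couples an f-divergence regularizer with the f-softargmax parameterization. Its known last-iterate guarantee requires a projection step and an initial distribution with full support. The resulting sample complexity is exponential in the number of states for entropy, and of degree at least 12 for Tsallis divergences. We remove both requirements. On any finite or countable MDP and from any initial distribution, after $T$ trajectories the last iterate of unprojected f-PG has regularized suboptimality $\widetilde O(\sum_s\min\{d_\star(s),1/T\})$ with high probability, where $d_\star$ is the occupancy measure of the optimal policy. This is at most $\widetilde O(|\mathcal S|/T)$. The hidden constant is explicit, and it depends on neither the state space, the dynamics, nor the initial distribution. A lower bound shows that no algorithm has a better dependence on $d_\star$ and $T$, up to logarithms. The proof introduces a *clipped value function*, which increases at every state and every iteration despite the gradient noise.

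## 1 INTRODUCTION

Policy gradient methods are usually run from whichever initial states the environment supplies. Their global convergence theory, in contrast, usually assumes that every state is an initial state with probability at least $\rho_{\min}>0$, or that a related mismatch coefficient is bounded (Mei et al., 2020; Agarwal et al., 2021). The full-support assumption fails when the start is fixed, and it cannot hold on an infinite state space.

Labbi et al. (2026a) introduced f-PG and proved an explicit last-iterate rate under this assumption. With step size $\eta$, batch size $B$, and a projection whose threshold depends on $\rho_{\min}$, their Theorem 5.4 bounds the expected regularized suboptimality by

$$(1-\mu\eta/4)^t\,\Delta_0+\frac{6\eta\sigma^2}{B\mu}+\frac{6\,\mathrm{bias}^2}{\mu},\qquad \mu\propto\lambda(1-\gamma)\rho_{\min}^2\,(f^*)''\Big(-\frac{16+8\gamma\lambda\mathrm d}{\lambda(1-\gamma)^2\rho_{\min}}\Big)^2 .\tag{1}$$

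Here $\Delta_0$ is the initial gap, $\sigma^2$ the variance, $\lambda$ the temperature, $\mathrm d$ a bound on the divergence, and $f^*$ the conjugate of $f$. Accuracy $\epsilon$ then costs $\widetilde O(\sigma^2/(\mu^2\epsilon))$ trajectories. Since $\rho_{\min}\le1/|\mathcal S|$, this cost grows exponentially with $|\mathcal S|$ for entropy and at least as $|\mathcal S|^{12}$ for Tsallis divergences. A single rare state can make it arbitrarily large. We therefore ask: *what determines the convergence rate of f-PG when it has neither exploring starts nor a projection?*

The answer is the quantity

$$\mathcal C(T):=\sum_{s\in\mathcal S}\min\{d_\star(s),\,1/T\}\ \le\ |\mathcal S|/T .\tag{2}$$

A state that the optimal policy visits often contributes $1/T$, and a rare state contributes only its own mass. We make three contributions.

- **Convergence without projection or exploration assumption.** We prove a high-probability counterpart of (1) for the unprojected method. It holds for every initial distribution, every temperature, and every generator covered by (1) (Theorem 5.4).
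- **Optimal dependence on the state space.** With one trajectory per update and step decay, the last iterate has error $\widetilde O(\mathcal C(T))$ (Theorem 5.5). The sample complexity is thus $\widetilde O(|\mathcal S|/\epsilon)$, with no burn-in that depends on the MDP. The tuning requires no knowledge of $\mathcal S$, $\rho$ or $d_\star$.
- **A matching lower bound.** For every occupancy profile, every algorithm has worst-case error $\Omega(\mathcal C(T))$ (Theorem 6.1).

In these statements the generator, the temperature, the discount, the number of actions and the lower bound on the reference policy are fixed. Our constants in these parameters are explicit but large, and we do not claim that they are optimal. An exponential dependence on the horizon is unavoidable for f-PG in this setting (Proposition 6.2).

## 2 Related Work

**Regularized policy gradients.** Mei et al. (2020) proved linear convergence of entropy-regularized softmax policy gradient with exact gradients, and Ding et al. (2025) treated stochastic gradients using large batches. Both assume full support. The closest work is Labbi et al. (2026a), whose parameterization and estimator we keep. The actor–critic analysis of Labbi et al. (2026b) also uses a projection and $\rho_{\min}>0$. Chen et al. (2026) study the exact gradient flow for log-linear policies on general state spaces.

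**Fast rates in regularized RL.** Sample complexities of order $1/\epsilon$ with polynomial horizon dependence are known for methods that explore explicitly (Tiapkin et al., 2023; Zhao et al., 2025) or query a generative model (Liu, 2026). In contextual bandits, KL regularization can substitute for exploration (Wu et al., 2025; Wang et al., 2026). To our knowledge, no earlier bound for an unpreconditioned policy gradient method is linear in $|\mathcal S|/T$ uniformly over dynamics and initial distributions.

**Proof techniques.** Several of our tools have precedents. Conservation of the sum of the logits was used to bound them by Mei et al. (2020) and Lattimore (2026). Removing a filtered noise sequence from asynchronous iterates follows Tsitsiklis (1994). The exponential transform of values is that of linearly solvable MDPs (Todorov, 2006). Ge et al. (2019) showed that step decay adapts to unknown curvature in least squares. Bertsekas & Yu (2012) stabilize asynchronous policy iteration with a different operator that also involves a minimum; ours appears only in the analysis.

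## 3 BACKGROUND

**Markov decision process.** The state space $\mathcal S$ is finite or countable, and $\mathcal A$ has $K\ge2$ elements. The discount is $\gamma\in(0,1)$, the kernel is $\mathsf P$, the reward is $\mathsf r(s,a)\in[0,1]$, and the initial distribution $\rho$ is arbitrary. For a function $U$ on $\mathcal S$ we write $U(\rho)=\sum_s\rho(s)U(s)$ and $q_U=\mathsf r+\gamma\mathsf PU$. For $x\in\mathbb R^K$, set $\operatorname{sp}(x)=\max_ax_a-\min_ax_a$ and $|x|=\min_c\|x-c\mathbf 1\|_2$. Then $\operatorname{sp}(x)\le2|x|$ and $|x|\le\sqrt K\operatorname{sp}(x)/2$.

**Assumption A.** *The reference policy satisfies $\pi_{\rm ref}(a|s)\ge p>0$. The generator $f$ is continuous on $[0,1/p]$ and thrice differentiable on $(0,1/p]$, with $f(1)=0$ and $f'/f''$ bounded. There are $\omega\ge1$ and $\kappa\geq 0$ such that $uf''(u)\ge1/\omega$ and $|f'''(u)|\le\kappa f''(u)^2$ on $(0,1/p]$.*

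This is our only assumption. It is implied by Assumptions $\mathbf P$ and $\mathbf A_f$(i)–(iii) of Labbi et al. (2026a). It covers KL and the Tsallis divergences with $0<\alpha<1$.

**Coupled parameterization.** Fix a state, which we omit from the notation. Let $\mathrm D(\pi)=\sum_a\pi_{\rm ref}(a)f(\pi(a)/\pi_{\rm ref}(a))$ and $\psi(x)=\max_\pi\{\langle\pi,x\rangle-\mathrm D(\pi)\}$, and denote the maximizer by $\pi_x$. Put

$$u_a=\frac{\pi_x(a)}{\pi_{\rm ref}(a)},\qquad h_a=\frac{\pi_{\rm ref}(a)}{f''(u_a)}\le\omega\pi_x(a),\qquad w_a=\frac{h_a}{\sum_bh_b}.$$

By Roulet et al. (2025, Proposition 1) and Labbi et al. (2026a, Appendix B.1), $\pi_x$ is positive, and there is a scalar $\mu_x$ such that

$$f'(u_a)=x_a-\mu_x,\quad\nabla\mu_x=w,\quad\nabla\psi=\pi_x,\quad(J(x)y)_a=h_a(y_a-\langle w,y\rangle),\quad J:=\nabla^2\psi.\tag{3}$$

Let $\mathrm d$ be an upper bound on $\mathrm D$, and $\chi$ an upper bound on $\max_ax_a-\langle w,x\rangle$, both valid at all states. They can be chosen to depend only on $f$ and $p$. Indeed, the second quantity is at most $f'(1/p)+\sup|f'/f''|/\sum_bh_b$, and $\sum_bh_b\ge p/\max_{[1,1/p]}f''$.

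**f-Regularized MDP.** A parameter $\theta$ assigns logits $\theta(s)\in\mathbb R^K$ to each state, and induces a state kernel $\mathsf P_\theta$. For $\lambda>0$, define

$$\mathsf T_\theta U(s)=\langle\pi_{\theta(s)},q_U(s,\cdot)\rangle-\lambda\mathrm D(\pi_{\theta(s)}),\qquad\mathsf TU(s)=\lambda\psi(q_U(s,\cdot)/\lambda)\ge\mathsf T_\theta U(s).$$

Both operators are monotone $\gamma$-contractions on bounded functions (Geist et al., 2019). Their fixed points are the regularized values $v_\theta\le v_\star$, and $\theta_\star=q_{v_\star}/\lambda$ is optimal. Both preserve the set $\mathcal V$ of functions with values in $[-\lambda\mathrm d/(1-\gamma),1/(1-\gamma)]$. This interval has length $V:=(1+\lambda\mathrm d)/(1-\gamma)$, and $\operatorname{sp}(q_U(s,\cdot))\le V$ for $U\in\mathcal V$.

Occupancies are unnormalized: $d_\theta=\rho\sum_{i\ge0}(\gamma\mathsf P_\theta)^i$ and $d_\star=d_{\theta_\star}$. We use (2) for any positive real argument. Note that $\mathcal C(x)\ge\min\{1,1/x\}$, and $\mathcal C(cx)\le\mathcal C(x)/c$ for $0<c\le1$.

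## 4 Regularized Value Function without Exploration Assumption

Let $R_0=\sup_s\operatorname{sp}(\theta_0(s))<\infty$ measure the initialization. Our bounds use the constants

$$R=(V/\lambda+\chi+R_0+5)(1+\log K),\qquad\underline h=p\min\{1/f''(u):0<u\le1/p,\ |f'(u)-f'(1)|\le R\},$$

$$m=\min\{1,\lambda\underline h^2/\omega\},\qquad M_0=2\sqrt K\omega(1+\kappa)\lambda R,\qquad M=M_0/(1-\gamma),$$

$$E=\min\Big\{e^{\omega V/\lambda},\ \frac{9k\omega}{\underline h}\Big(1+\frac{\omega V}\lambda\Big)^k\Big\},\qquad k=1+\Big\lceil\frac{\log(2\omega/\underline h)}{1-\gamma}\Big\rceil .$$

*None of them depends on $\mathcal S$, $\mathsf P$, $\mathsf r$ or $\rho$.* Let $\Theta=\{x:\operatorname{sp}(x)\le R\}$. This set is convex and contains $q_U(s,\cdot)/\lambda$ for all $U\in\mathcal V$.

**Geometry at a single state.** The loss from playing logits $x$ at $s$, against continuation values $U$, is

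$$b_s(x,U)=\mathsf TU(s)-\langle\pi_x,q_U(s,\cdot)\rangle+\lambda\mathrm D(\pi_x).$$

By (3), $\nabla_x\mathrm D(\pi_x)=J(x)x$. Hence $-\nabla_xb_s=F_s(x,U):=J(x)(q_U(s,\cdot)-\lambda x)$.

**Lemma 4.1.** *Let $x,x'\in\Theta$, $U,U'\in\mathcal V$ and $\zeta=q_U(s,\cdot)/\lambda-x$.*

*(a) We have $h_a\ge\underline h$, $\ \pi_x(a)\ge\underline h/\omega$, and $\underline h|y|^2\le y^\top J(x)y\le\omega|y|^2$ for all $y$. Moreover $\pi_{x'}\le e^{2\omega|x-x'|}\pi_x$ and $\|\pi_x-\pi_{x'}\|_1\le M_0|x-x'|$.*

*(b) We have $\frac m2|\zeta|^2\le b_s(x,U)\le\frac{\lambda\omega}2|\zeta|^2$ and $|F_s(x,U)|^2\ge2m\,b_s(x,U)$.*

*(c) We have $|F_s(x,U)|\le M_0$ and $|F_s(x,U)-F_s(x',U')|\le M_0(|x-x'|+\|U-U'\|_\infty)$.*

*(d) Every distribution $\pi'$ satisfies $\psi(x)-\langle\pi',x\rangle+\mathrm D(\pi')\ge\mathrm{KL}(\pi'\|\pi_x)/\omega$.*

**From residuals to suboptimality.** The performance difference lemma weights Bellman residuals by $d_\star$, whereas the algorithm reduces them at speed $d_\theta$. Converting one weighting into the other is what usually costs $1/\rho_{\min}$. The next result avoids the conversion.

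**Theorem 4.2.** *For every $\mathcal S_0\subseteq\mathcal S$ there is $v^\circ\in\mathcal V$ with $(v_\star-v^\circ)(\rho)\le Vd_\star(\mathcal S\setminus\mathcal S_0)$ and the following property. Let $H\ge1$ be an integer, $\iota\in(0,1]$, $\theta\in\Theta^{\mathcal S}$, and $U\in\mathcal V$ with $\mathsf TU\ge U$. Suppose that $|\theta(s)-q_U(s,\cdot)/\lambda|\le1/(2\omega H)$ whenever $(\mathsf TU-U)(s)\le\iota$. Then*

$$(v^\circ-U)_+(\rho)\le eEV\Big(\frac1\iota\sum_{s\in\mathcal S_0}d_\theta(s)(\mathsf TU-U)(s)+\gamma^H\Big).$$

We also need to know how a small change of the logits affects the value.

**Lemma 4.3.** *If $y,\,y\pm z\in\Theta^{\mathcal S}$ and $\sup_s|z(s)|\le\nu$, then $\|v_{y+z}-v_y\|_\infty\le M\nu$ and $v_\star-v_{y+z}\le2(v_\star-v_y)+3M^2\nu^2$.*

The three results are proved in Appendix A.

## 5 Convergence Analysis of Unprojected f-PG

**The algorithm.** We study the iteration

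$$\theta_{t+1}=\theta_t+\eta\,g_t,\qquad0\le t<T.\tag{4}$$

Here $g_t$ is the REINFORCE estimator of Labbi et al. (2026a, eq. (15)). Its block at state $s$ is the average, over $B$ independent trajectories of length $H$ drawn from $\rho$ with $\theta=\theta_t$, of

$$\sum_{i<H}\gamma^i\Big[\big(\mathsf r(S_i,A_i)-\lambda\mathrm D(\pi_{\theta(S_i)})\big)\sum_{\ell\le i}\mathbf 1_{S_\ell=s}\nabla\log\pi_{\theta(s)}(A_\ell)-\lambda\mathbf 1_{S_i=s}J(\theta(s))\theta(s)\Big].\tag{5}$$

Only visited states are updated. Each block sums to zero, and adding a constant to $\theta(s)$ changes nothing. We may thus assume that all logit vectors, including $\theta_\star(s)$, sum to zero.

For a confidence level $\delta\in(0,1)$, set

$$L=\log\frac{4KTB}\delta,\qquad H=\Big\lceil\frac{2L}{1-\gamma}\Big\rceil,\qquad\iota=\frac{m^4}{64M^5H^2},\qquad\bar\eta=\frac1L\Big(\frac\iota{84M^2}\Big)^2 .$$

The run consists of one or more *epochs* of length $n$. Epoch $j=0,1,\dots$ uses the step size $\eta=\eta_j=2^{-j}\eta_0$, where

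$$\eta_0\le\min\{1/(2M^2),\ B\bar\eta\}.\tag{6}$$

**Separating the noise.** The following objects are defined afresh in each epoch, at all of its times including both endpoints. State $s$ has effective step size $\beta_t(s)=\eta\,d_{\theta_t}(s)$. Let $\xi_t(s)=g_t(s)-d_{\theta_t}(s)F_s(\theta_t(s),v_{\theta_t})$. Starting from $z=0$, set

$$z_{t+1}(s)=(1-\beta_t(s))z_t(s)+\eta\,\xi_t(s),\qquad y_t=\theta_t-z_t .$$

Then

$$y_{t+1}(s)=y_t(s)+\beta_t(s)\big[F_s(\theta_t(s),v_{\theta_t})+z_t(s)\big].\tag{7}$$

In (7), the perturbation at a state is proportional to the speed of that state, however small the speed is.

**Lemma 5.1.** *With probability at least $1-\delta$, in every epoch $j$ and for all $t$ and $s$, we have $|z_t(s)|\le\nu_j:=3M\sqrt{\eta_jL/B}$.*

Call this event $\mathcal E$. The rest of the analysis is deterministic on $\mathcal E$. First, the logits stay bounded without any projection.

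**Lemma 5.2.** *On $\mathcal E$, the parameters $y_t$ and $y_t\pm z_t$ belong to $\Theta^{\mathcal S}$ at all times.*

**The clipped value function.** The true value is not monotone along the iterates. Fluctuations at frequent states can also hide the progress made at rare ones. We therefore forgive each state a loss of $\tau_j:=18M^4\nu_j^2/m$. In epoch $j$, let $U_t\in\mathcal V$ be the fixed point of the monotone $\gamma$-contraction

$$U\mapsto\min\{\mathsf TU,\ \mathsf T_{y_t}U+\tau_j\}.\tag{8}$$

By monotonicity and the fixed-point equation,

$$v_{y_t}\le U_t\le\min\Big\{v_\star,\ v_{y_t}+\frac{\tau_j}{1-\gamma}\Big\},\qquad(\mathsf TU_t-U_t)(s)=\big(b_s(y_t(s),U_t)-\tau_j\big)_+.\tag{9}$$

Where the loss is below $\tau_j$, fluctuations of the logits do not affect $U_t$. Everywhere else the drift dominates the noise.

**Lemma 5.3.** *On $\mathcal E$, within each epoch and for all $s$,*

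$$U_{t+1}(s)\ge U_t(s)+m\beta_t(s)\,(\mathsf TU_t-U_t)(s)\ge U_t(s).$$

Stochastic f-PG thus dominates an asynchronous value iteration along each sample path in $\mathcal E$. Lemmas 5.1–5.3 are proved in Appendix B.

**Convergence analysis.** We start with a constant step size.

**Theorem 5.4.** *Assume A, and run (4) for a single epoch with a step size $\eta$ satisfying (6). With probability at least $1-\delta$, for all $1\le t\le T$,*

$$v_\star(\rho)-v_{\theta_t}(\rho)\le\frac{12EV^2}{\iota m}\,\mathcal C(\eta t)+\frac{500M^7L}m\cdot\frac\eta B .$$

*If in addition $\rho_{\min}=\inf_s\rho(s)>0$, then on the same event*

$$\|v_\star-v_{\theta_t}\|_\infty\le2V\big(1-(1-\gamma)m\rho_{\min}\eta\big)^t+\frac{500M^7L}m\cdot\frac\eta B .$$

The second bound has the form of (1), but it needs no projection and holds at every state. The coefficient $\rho_{\min}$ enters the contraction rate only linearly, and it is absent from the noise floor. Condition (6) asks for a small ratio $\eta/B$. The bound (1) is likewise informative only when $\eta/B\lesssim\mu V/\sigma^2$, and that threshold vanishes with $\rho_{\min}$.

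States with different frequencies call for different step sizes. Step decay gives each state an epoch with a suitable one, which leads to our main result.

**Theorem 5.5.** *Assume A. Let $n\ge2$, $N=\lceil\log_2n\rceil$ and $T=(N+1)n$. Run (4) with $B=1$ and $\eta_0=\bar\eta$ for epochs $0,\dots,N$. With probability at least $1-\delta$,*

$$v_\star(\rho)-v_{\theta_T}(\rho)\ \le\ \frac{120EMV^2}{\iota^2m}\,\mathcal C(\bar\eta n)\ \le\ CL^{10}\sum_{s\in\mathcal S}\min\Big\{d_\star(s),\frac1T\Big\},$$

*where $C$ is an absolute constant times $EM^{35}/m^{17}$.*

Both theorems are proved in Appendix C. The gap never exceeds $V$, so taking $\delta=1/T$ gives the same rate in expectation.

On a finite state space, Theorem 5.5 shows that $\widetilde O(C|\mathcal S|/\epsilon)$ trajectories suffice for accuracy $\epsilon$. On an infinite one, suppose that the $i$-th largest value of $d_\star$ is $O(i^{-\varsigma})$ for some $\varsigma>1$. The error is then $\widetilde O(T^{-1+1/\varsigma})$, and the algorithm does not need to know $\varsigma$.

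**Sample complexity for specific divergences.** Let $\mathcal S$ be finite, $\theta_0=0$ and $\epsilon\le1$. Below, $\widetilde O$ hides powers of $\log(|\mathcal S|/\delta)$.

**Corollary 5.6.** *Take $\lambda=(1-\gamma)\epsilon/(2\mathrm d)$, with $\mathrm d$ as in Appendix D. For every $\rho$, with probability at least $1-\delta$, the algorithm of Theorem 5.5 returns an $\epsilon$-optimal policy for the unregularized problem after*

- *$\widetilde O(|\mathcal S|)\cdot\exp O\Big(\dfrac{\log K\,\log(1/p)}{(1-\gamma)^2\epsilon}\Big)$ transitions for KL regularization;*
- *$\widetilde O(|\mathcal S|)\cdot\exp O_\alpha\Big(\dfrac1{1-\gamma}\log^2\dfrac1{p(1-\gamma)\epsilon}\Big)$ transitions for $\alpha$-Tsallis regularization, $0<\alpha<1$.*

For KL, the factor $1/((1-\gamma)\rho_{\min})$ in the exponent of Labbi et al. (2026a, Corollary 5.7) is replaced by $\log K$. For Tsallis divergences, the bound is quasi-polynomial in $1/\epsilon$ with no exploration assumption. When $\rho_{\min}>0$, the second part of Theorem 5.4 does not involve $E$ and gives a polynomial bound for Tsallis divergences. In that case we do not improve on their exponent of $\epsilon$.

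## 6 Lower Bounds

The rate of Theorem 5.5 cannot be improved for any occupancy profile.

**Theorem 6.1.** *Assume A. Let $\rho$ be any distribution on a finite or countable set $\mathcal S_1$. Consider any algorithm that observes $T\ge1$ trajectories started from $\rho$, choosing its actions adaptively, and returns a policy $\hat\pi$. There is an MDP on $\mathcal S_1$ and two further states, with $d_\star=\rho$ on $\mathcal S_1$, such that*

$$\mathbb E\big[v_\star(\rho)-v_{\hat\pi}(\rho)\big]\ge\frac{\gamma^2\underline h^2}{768\,\omega\lambda(1-\gamma)^2}\,\mathcal C(T).$$

The classical chain example (Kakade & Langford, 2002) shows that the constant $C$ must be exponential in the horizon.

**Proposition 6.2.** *Let $\gamma=1-1/\ell$ for an integer $\ell\ge2$, let $\pi_{\rm ref}$ be uniform, and let $\lambda\mathrm d\le1/16$. There is an MDP with $\ell+2$ states with the following property. For any step sizes, if $\theta_0=0$ and $TB\le K^\ell/2$, then $v_\star(\rho)-v_{\theta_T}(\rho)\ge\ell/8$ with probability at least $1/2$.*

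Both proofs are in Appendix E.

## 7 Conclusion

With a coupled parameterization, regularized policy gradient needs neither a projection nor exploring starts. Its last iterate attains the optimal rate $\sum_s\min\{d_\star(s),1/T\}$, up to logarithms and a constant that does not depend on the state space or the dynamics. The best form of that constant and the correct power of the logarithm remain open. It would also be interesting to extend the clipped value function to parameterizations in which states share parameters.

# Appendix

The following consequences of the definitions are used without comment:

$$1\le V\le V+\lambda\chi\le\lambda R,\qquad\max\{V,\lambda\omega,\sqrt K\omega\}\le M_0\le M,\qquad\tfrac1{1-\gamma}\le M,\qquad m\le\lambda\underline h .$$

In the setting of Section 5, we also have $1\le L\le H$, $\ \gamma^H\le1/T$ and $\sqrt{\iota/m}\le1/(8MH)$. Condition (6) gives

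$$M_0\sum_s\beta_t(s)\le1,\qquad\tau_j\le\nu_j\le\nu_0\le\frac\iota{28M},\qquad2M^2\tau_j\le m,\qquad\sum_{i\ge j}\nu_i\le3.5\,\nu_j .$$

## A Properties of the Regularized Value Function

### A.1 Proof of Lemma 4.1

**(a)** Some ratio $u_b$ is at least $1$ and some ratio is at most $1$. By (3), $|f'(u_a)-f'(1)|\le\operatorname{sp}(x)\le R$ for all $a$. Hence $\underline h\le h_a\le\omega\pi_x(a)$. The bounds on $J$ follow from

$$y^\top J(x)y=\min_c\sum_ah_a(y_a-c)^2.\tag{10}$$

They imply $\|\pi_x-\pi_{x'}\|_1\le\sqrt K\omega|x-x'|$. The derivative of $\log\pi_x(a)$ in direction $y$ is $(h_a/\pi_x(a))(y_a-\langle w,y\rangle)$. Its absolute value is at most $\omega\operatorname{sp}(y)$, for every $x\in\mathbb R^K$. Integrating gives the bound on $\pi_{x'}/\pi_x$.

**(b)** We have $b_s(x,U)=\lambda[\psi(x+\zeta)-\psi(x)-\langle\nabla\psi(x),\zeta\rangle]$, and the segment from $x$ to $x+\zeta$ lies in $\Theta$. Taylor's formula and (a) give the bounds on $b_s$. Then $|F_s|^2\ge\lambda^2\underline h^2|\zeta|^2\ge2(\lambda\underline h^2/\omega)b_s$.

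**(c)** By (3), the derivative of $\log h_a$ in direction $y$ is $-(f'''/f''^2)(u_a)\,(y_a-\langle w,y\rangle)$. Its absolute value is at most $\kappa\operatorname{sp}(y)$. By (10),

$$\|J(x)-J(x')\|_2\le\omega\big(e^{\kappa\operatorname{sp}(x-x')}-1\big).$$

Subdividing the segment improves this to $2\omega\kappa|x-x'|$. Also $|q_U(s,\cdot)-\lambda x|\le\sqrt K\lambda R$. Therefore $|F_s|\le\omega\sqrt K\lambda R$. The Lipschitz constant of $F_s$ is at most $2\omega\kappa\sqrt K\lambda R+\lambda\omega$ in $x$, and at most $\sqrt K\omega$ in $U$. All three numbers are at most $M_0$.

**(d)** Put $u'_a=\pi'(a)/\pi_{\rm ref}(a)$. By (3), the left side equals

$$\sum_a\pi_{\rm ref}(a)\big[f(u_a')-f(u_a)-f'(u_a)(u_a'-u_a)\big].$$

The function $f(u)-\omega^{-1}u\log u$ is convex. Replacing $f$ by $\omega^{-1}u\log u$ thus cannot increase the sum, and it yields $\mathrm{KL}(\pi'\|\pi_x)/\omega$. □

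### A.2 Proof of Theorem 4.2

**Lemma A.1.** *There is a convex function $\Phi$ on $[0,V]$, with $\Phi(0)=0$ and $1\le\Phi'\le E$, that has the following property. For $x\in\Theta$ and $y\in[0,V]^K$, the number $\Delta=\lambda[\psi(x+\gamma y/\lambda)-\psi(x)]$ satisfies*

$$\Phi(\Delta)\le\gamma\sum_a\pi_x(a)\Phi(y_a).$$

*Proof.* Let $c=\omega/\lambda$ and $\bar y=\max_ay_a$, so that $0\le\Delta\le\gamma\bar y$. By Lemma 4.1(d) and the Gibbs variational formula,

$$\Delta\le\max_{\pi'}\big\{\gamma\langle\pi',y\rangle-c^{-1}\mathrm{KL}(\pi'\|\pi_x)\big\}=c^{-1}\log\sum_a\pi_x(a)e^{c\gamma y_a}.$$

Hence $\Phi_1(t)=(e^{ct}-1)/c$ satisfies $\Phi_1(\Delta)\le\sum_a\pi_x(a)\Phi_1(\gamma y_a)\le\gamma\sum_a\pi_x(a)\Phi_1(y_a)$. Its derivative is at most $e^{cV}$, the first term in the definition of $E$.

For the second term, put $\underline\pi=\underline h/\omega$ and $A=2ec^{k-1}/\underline\pi$. Define $\Phi_0(t)=\int_0^t\min\{e^{cr},e\}\,dr$ and $\Phi_2(t)=\Phi_0(t)+At^k$. Let

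$$\Sigma=\frac\gamma2\sum_a\pi_x(a)Ay_a^k\ \ge\ \frac\gamma2\,\underline\pi A\bar y^k .$$

Since $\gamma^{k-1}\le\underline\pi/2$, we have $A\Delta^k\le\Sigma$. There are two cases for $\Phi_0$.

- If $c\bar y\le1$, then $\Phi_0=\Phi_1$ on $[0,\bar y]$, so $\Phi_0(\Delta)\le\gamma\sum_a\pi_x(a)\Phi_0(y_a)$.
- If $c\bar y>1$, then $\Phi_0(\Delta)\le e\gamma\bar y\le\Sigma$.

In both cases $\Phi_2$ has the required property. Finally, $\Phi_2'\le e+2ek(cV)^{k-1}/\underline\pi\le(9k/\underline\pi)(1+cV)^k$. We take $\Phi=\Phi_1$ or $\Phi=\Phi_2$ according to which term attains $E$. □

**Construction of $v^\circ$.** Let $v^\circ\in\mathcal V$ be the fixed point of the contraction that equals $\mathsf T$ on $\mathcal S_0$ and the constant $-\lambda\mathrm d/(1-\gamma)$ elsewhere. Then $v^\circ\le v_\star$. On $\mathcal S_0$ we have $v^\circ\ge\mathsf T_{\theta_\star}v^\circ$, so at every state

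$$v_\star-v^\circ\le V\mathbf 1_{\mathcal S\setminus\mathcal S_0}+\gamma\mathsf P_{\theta_\star}(v_\star-v^\circ).$$

Iterating gives $(v_\star-v^\circ)(\rho)\le Vd_\star(\mathcal S\setminus\mathcal S_0)$.

**The residual bound.** Let $X=(v^\circ-U)_+$. It takes values in $[0,V]$ and vanishes outside $\mathcal S_0$. We claim that

$$\Phi(X)\le\frac{EV}\iota\,\mathbf 1_{\mathcal S_0}(\mathsf TU-U)+e^{1/H}\gamma\mathsf P_\theta\Phi(X).\tag{11}$$

This is clear outside $\mathcal S_0$. It is also clear where $\mathsf TU-U>\iota$, because $\Phi\le EV$. At any other state $s$, monotonicity of $\mathsf T$ gives

$$X(s)\le(\mathsf TU-U)(s)+\Delta,\qquad\Delta=\mathsf T(U+X)(s)-\mathsf TU(s).$$

Apply Lemma A.1 with $x=q_U(s,\cdot)/\lambda$ and $y_a=\mathsf PX(s,a)$, and then Jensen's inequality:

$$\Phi(X(s))\le E\,(\mathsf TU-U)(s)+\gamma\sum_a\pi_x(a)\,\mathsf P\Phi(X)(s,a).$$

The hypothesis and Lemma 4.1(a) give $\pi_x\le e^{1/H}\pi_{\theta(s)}$, which proves (11). To conclude, iterate (11) $H$ times, integrate against $\rho$, and use $X\le\Phi(X)\le EV$. □

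### A.3 Proof of Lemma 4.3

Let $A_\pm=\mathsf T_{y\pm z}v_y-v_y$ and $G_\pm=(I-\gamma\mathsf P_{y\pm z})^{-1}$, so that $v_{y\pm z}-v_y=G_\pm A_\pm$. Lemma 4.1(c) gives $\|A_\pm\|_\infty\le M_0\nu$, which proves the first claim. It also gives $A_++A_-\ge-M_0\nu^2$, because the first-order terms cancel.

By the resolvent identity and Lemma 4.1(a), $\|G_+-G_-\|_\infty\le2M_0\nu/(1-\gamma)^2$. Therefore

$$v_{y+z}+v_{y-z}-2v_y=G_+(A_++A_-)+(G_--G_+)A_-\ge-3M^2\nu^2 .$$

The second claim follows from $v_{y-z}\le v_\star$. □

## B Pathwise Properties of the Iterates

### B.1 Proof of Lemma 5.1

**Moments of the estimator.** The bounds in this paragraph hold for every $\theta$. Each coordinate of $\nabla\log\pi_x(a)$ is at most $\omega$ in absolute value. The entries of $J(x)x$ sum to zero, and the positive ones sum to at most $\chi\sum_ah_a\le\omega\chi$. Hence $\|J(x)x\|_\infty\le\omega\chi$. Also $|\mathsf r-\lambda\mathrm D|\le(1-\gamma)V$.

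Put $\sigma=M/\sqrt K\ge\omega(V+\lambda\chi)/(1-\gamma)$. Exchanging the sums in (5), each of its coordinates is bounded in absolute value by

$$\sigma(1-\gamma)\sum_\ell\gamma^\ell\mathbf 1_{S_\ell=s}\le\sigma .$$

Its second moment is thus at most $\sigma^2d_\theta(s)$.

With $H=\infty$, the Markov property and $\sum_a\nabla\pi_x(a)=0$ show that (5) has mean $d_\theta(s)F_s(\theta(s),v_\theta)$. Truncation changes each coordinate by at most

$$\sum_{i\ge H}\gamma^i\big[(1-\gamma)V\omega(i+1)+\lambda\omega\chi\big]\le\sigma\gamma^H\big(1+(1-\gamma)H\big)\le2\sigma e^{-L}.$$

**Bias.** Fix an epoch. Write $z=z'+z''$, where $z'$ is driven by $\xi'_t=g_t-\mathbb E_t[g_t]$ and $z''$ by the truncation bias. Here $\mathbb E_t$ is the conditional expectation given the past. Each coordinate of $z''$ is at most $2\eta T\sigma e^{-L}\le\sigma\sqrt{\eta L/B}$ in absolute value.

**Fluctuations.** Let $c=\sqrt{BL/\eta}/\sigma$ and $Z_t=cz'_t(s,a)$. Note that $2c\eta\sigma/B=2\sqrt{\eta L/B}\le1$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to each of the $B$ trajectories gives $\mathbb E_te^{\pm c\eta\xi'_t(s,a)}\le e^{\beta_t(s)L}$. By convexity of the exponential,

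$$\mathbb E_te^{\pm Z_{t+1}}\le e^{\pm(1-\beta_t(s))Z_t+\beta_t(s)L}\le e^{\pm Z_t}+\beta_t(s)e^L .$$

The process $W_t=\sum_{s,a}(\cosh(cz'_t(s,a))-1)$ is nonnegative, starts at zero, and satisfies $\mathbb E_tW_{t+1}\le W_t+Ke^L$. Adding $Ke^L$ times the number of steps left in the epoch gives a nonnegative supermartingale.

We have $\cosh(2L)-1\ge e^{2L}/4$. By Ville's inequality, the probability that some $|cz'_t(s,a)|$ reaches $2L$ during the epoch is at most $4Kne^{-L}$. These probabilities sum to at most $\delta$ over all epochs. Outside these events, every coordinate of $z_t$ is at most $3\sigma\sqrt{\eta L/B}$ in absolute value, and so $|z_t(s)|\le\nu_j$. □

### B.2 Proof of Lemma 5.2

Let $\Lambda_i=\sum_{l=i+1}^K1/l$ and consider the polytopes

$$\Pi(c)=\Big\{x:\ \sum_ax_a=0,\ \ \sum_{a\in I}x_a\le c\,|I|\,\Lambda_{|I|}\ \text{ for all }I\subseteq\mathcal A\Big\}.$$

They have three elementary properties.

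1. $\Pi(c)+\Pi(c')\subseteq\Pi(c+c')$.
2. A zero-sum vector with $\operatorname{sp}(x)\le c$ lies in $\Pi(c)$. Indeed, $\sum_{a\in I}x_a=\frac1K\sum_{a\in I,\,b\notin I}(x_a-x_b)$ and $\Lambda_i\ge(K-i)/K$.
3. If $x\in\Pi(c)$, then $-c\le x_a\le c\log K$. To see this, take $I=\mathcal A\setminus\{a\}$ and $I=\{a\}$.

Let $c_0=V/\lambda+\chi+R_0+4$ and $c_{j+1}=c_j+2\nu_j$. Then $c_j\le c_0+1$, so $\Pi(c_j)\subseteq\Theta$. Also $\theta_0(s)\in\Pi(c_0)$.

We show by induction that $y_t(s)\in\Pi(c_j)$ throughout epoch $j$. This implies $y_t(s)\pm z_t(s)\in\Pi(c_{j+1})$, which proves the lemma and initializes the next epoch.

Fix $s$, write $c=c_j$, and suppose that $y=y_t(s)\in\Pi(c)$. Then $x=\theta_t(s)\in\Theta$. By (7) and Lemma 4.1(c),

$$\|y_{t+1}(s)-y\|_1\le2\sqrt K\eta M\le1 .$$

We therefore only need to check sets $I$, of size $1\le i<K$, for which $\sum_{a\in I}y_a>ci\Lambda_i-1$. For such a set, $\max_by_b>c\Lambda_i-1$. For $a\notin I$, the constraint associated with $I\cup\{a\}$ gives

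$$y_a<c(i+1)\Lambda_{i+1}-ci\Lambda_i+1=c(\Lambda_i-1)+1 .$$

Hence $\max_bx_b-x_a\ge c-2-2\nu_j\ge c-3$. With $q=q_{v_{\theta_t}}(s,\cdot)$, we obtain

$$F_s(x,v_{\theta_t})_a=h_a\big[q_a-\langle w,q\rangle+\lambda(\langle w,x\rangle-x_a)\big]\ge h_a\big[\lambda(c-3-\chi)-V\big]\ge\lambda\underline h\ge\nu_j .$$

By (7), no coordinate outside $I$ decreases. The total sum is conserved, so the sum over $I$ does not increase. □

### B.3 Proof of Lemma 5.3

Write $\nu=\nu_j$, $\tau=\tau_j$, $\beta=\beta_t(s)$ and $F=F_s(y_t(s),U_t)$. By Lemma 4.3 and (9),

$$\|v_{\theta_t}-U_t\|_\infty\le M\nu+\frac\tau{1-\gamma}\le2M\nu.\tag{12}$$

By (7) and Lemma 4.1(c), $y_{t+1}(s)-y_t(s)=\beta(F+\varepsilon)$, where

$$|\varepsilon|\le\nu+M_0\Big(\nu+M\nu+\frac\tau{1-\gamma}\Big)\le3M^2\nu+M\tau .$$

Thus $|\varepsilon|^2\le18M^4\nu^2+2M^2\tau^2\le2m\tau$.

Let $b=b_s(y_t(s),U_t)$ and $b'=b_s(y_{t+1}(s),U_t)$. The function $b_s(\cdot,U_t)$ is $M_0$-smooth on $\Theta$, and $\beta M_0\le1$. With Lemma 4.1(b),

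$$b'\le b-\beta\langle F,F+\varepsilon\rangle+\frac\beta2|F+\varepsilon|^2=b-\frac\beta2|F|^2+\frac\beta2|\varepsilon|^2\le b-m\beta(b-\tau).$$

Consequently $(b'-\tau)_+\le(1-m\beta)(b-\tau)_+$.

Let $\mathsf T'$ be the operator (8) built from $y_{t+1}$. By (9),

$$\mathsf T'U_t(s)=\mathsf TU_t(s)-(b'-\tau)_+\ge U_t(s)+m\beta\,(\mathsf TU_t-U_t)(s)\ge U_t(s).$$

This holds at every state. Since $\mathsf T'$ is a monotone contraction, its fixed point satisfies $U_{t+1}\ge\mathsf T'U_t$. □

## C Convergence Analysis

We work on $\mathcal E$ throughout.

### C.1 Proof of Theorem 5.4

Suppose that $(\mathsf TU_i-U_i)(s)\le\iota$ at some time $i$. Then $b_s(y_i(s),U_i)\le2\iota$ by (9), and Lemma 4.1(b) gives

$$|\theta_i(s)-q_{U_i}(s,\cdot)/\lambda|\le2\sqrt{\iota/m}+\nu_0\le1/(2\omega H).$$

Theorem 4.2 therefore applies to every pair $(\theta_i,U_i)$.

Fix $t$ and take the finite set $\mathcal S_0=\{s:d_\star(s)>1/(\eta t)\}$. Summing Lemma 5.3 over $i<t$ and $s\in\mathcal S_0$ gives

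$$m\eta\sum_{i<t}\sum_{s\in\mathcal S_0}d_{\theta_i}(s)(\mathsf TU_i-U_i)(s)\le V|\mathcal S_0| .$$

The quantity $(v^\circ-U_i)_+(\rho)$ is nonincreasing in $i$. Averaging Theorem 4.2 over $i<t$ thus yields

$$(v_\star-U_t)(\rho)\le Vd_\star(\mathcal S\setminus\mathcal S_0)+\frac{eEV^2|\mathcal S_0|}{\iota m\eta t}+eEV\gamma^H\le\frac{6EV^2}{\iota m}\,\mathcal C(\eta t).\tag{13}$$

The last step uses $\mathcal C(\eta t)=|\mathcal S_0|/(\eta t)+d_\star(\mathcal S\setminus\mathcal S_0)$ and $\gamma^H\le1/T\le\mathcal C(\eta t)$.

By Lemma 4.3 and (9), at every state,

$$v_\star-v_{\theta_t}\le2(v_\star-U_t)+\frac{2\tau_0}{1-\gamma}+3M^2\nu_0^2\le2(v_\star-U_t)+3M\tau_0 .\tag{14}$$

Since $3M\tau_0=486M^7L\eta/(mB)$, the first claim follows.

For the second claim, use $d_{\theta_t}\ge\rho_{\min}$. Lemma 5.3 gives $U_{t+1}\ge(1-c)U_t+c\,\mathsf TU_t$ with $c=m\eta\rho_{\min}$. Hence $\|v_\star-U_{t+1}\|_\infty\le(1-(1-\gamma)c)\|v_\star-U_t\|_\infty$, and (14) concludes. □

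### C.2 Proof of Theorem 5.5

Write $X_t=v_\star-v_{\theta_t}$ and $\mathcal Z=EV^2\,\mathcal C(\bar\eta n)/(\iota^2m)$. Let $U$ be the clipped value at the end of epoch $0$, and define the set of *settled* states

$$\Gamma=\{s:(v_\star-U)(s)\le\iota/2\}.$$

Let $\mathsf Q$ be the kernel $\gamma\mathsf P_{\theta_\star}$ with its rows outside $\Gamma$ set to zero. Put $G=\sum_{i<H}\mathsf Q^i$ and $\hat d=\rho G$. Then $\hat d\le d_\star$ and $G\mathbf 1\le H$.

**Step 1: settled states stay settled.** By (12), $v_{\theta_n}\ge U-2M\nu_0$. By (12) and Lemma 5.3, during epoch $j$ the value at any state falls by at most $4M\nu_j$. So $v_{\theta_t}\ge U-14M\nu_0\ge U-\iota/2$ for $t\ge n$. That is,

$$X_t\le\iota\quad\text{on }\Gamma,\qquad n\le t\le T.\tag{15}$$

**Step 2: comparison of occupancies.** If $\theta\in\Theta^{\mathcal S}$, $W\le v_\star$ and $W\le\mathsf T_\theta W$, then

$$(v_\star-W)(s)\ge b_s(\theta(s),v_\star)+\gamma\mathsf P_\theta(v_\star-W)(s),\tag{16}$$

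with equality when $W=v_\theta$. Wherever the left side is at most $\iota$, Lemma 4.1(b) gives $|\theta(s)-\theta_\star(s)|\le1/(2\omega H)$. By Lemma 4.1(a), the ratio $\pi_{\theta(s)}/\pi_{\theta_\star(s)}$ then lies in $[e^{-1/H},e^{1/H}]$.

First take $\theta=\theta_t$ and $W=v_{\theta_t}$ with $t\ge n$. By (15), $\gamma\mathsf P_{\theta_t}\ge e^{-1/H}\mathsf Q$, so

$$d_{\theta_t}\ge\hat d/e.\tag{17}$$

Next take $\theta=q_U/\lambda$ and $W=U$, which is allowed because $\mathsf T_\theta U=\mathsf TU\ge U$. We obtain

$$v_\star-U\ge\tfrac\iota2\mathbf 1_{\Gamma^c}+e^{-1/H}\mathsf Q(v_\star-U).$$

Iterating $H$ times and using (13),

$$\hat d(\Gamma^c)\le\frac{2e}\iota(v_\star-U)(\rho)\le33\,\mathcal Z.\tag{18}$$

**Step 3: from logit errors to value errors.** For $1\le j\le N+1$, define

$$Y_j(s)=\max_{jn\le t\le T}|\theta_t(s)-\theta_\star(s)|^2\ \text{ on }\Gamma,\qquad Y_j=1\ \text{ on }\Gamma^c,\qquad\bar X_j=\max_{jn\le t\le T}X_t .$$

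The functions $Y_j$ are nonincreasing in $j$, and they are at most $1$ by Step 2. For $t\ge jn$ we have

$$X_t\le MY_j+e^{1/H}\mathsf QX_t .$$

On $\Gamma$ this follows from equality in (16) and Lemma 4.1(b). On $\Gamma^c$ it follows from $V\le M$. Iterating $H$ times,

$$\bar X_j\le eM\,(GY_j+\gamma^H).\tag{19}$$

**Step 4: from value errors to logit errors.** Fix $s\in\Gamma$. Call an epoch $j\in\{1,\dots,N\}$ *effective* for $s$ if $m\eta_jn\,\hat d(s)\ge eL$. We claim that every effective epoch satisfies

$$Y_{j+1}(s)\le\frac{GY_j(s)+\gamma^H}{8H^2}+2^{-j-1}.\tag{20}$$

Let $t\ge jn$. Put $x_t=y_t(s)-\theta_\star(s)$, $\ J=J(\theta_t(s))$ and $\Delta_t=\gamma\mathsf PX_t(s,\cdot)\ge0$. Equation (7) becomes

$$x_{t+1}=(I-\beta_t(s)\lambda J)x_t+\beta_t(s)\big[(I-\lambda J)z_t(s)-J\Delta_t\big].$$

By (16), $\langle\pi_{\theta_t(s)},\Delta_t\rangle\le X_t(s)$. Lemma 4.1(a) then gives $|J\Delta_t|\le\omega^2X_t(s)/\underline h\le M^2X_t(s)/m$. On zero-sum vectors, the eigenvalues of $\lambda J$ lie in $[m,M_0]$. Hence, within any epoch from $j$ onwards,

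$$|x_{t+1}|\le(1-m\beta_t(s))|x_t|+m\beta_t(s)\,\Omega,\qquad\Omega:=\frac{M^2}{m^2}\bar X_j(s)+\frac Mm\nu_j .$$

At the start of epoch $j$ we have $|x_t|\le1$. By (17), $m\sum_t\beta_t(s)\ge L$ over this epoch. At its end, therefore, $|x_t|\le e^{-L}+\Omega$.

Within a later epoch, $|x_t|$ never exceeds the larger of $\Omega$ and its value at the start of that epoch. Passing from $y$ to $\theta$ in epoch $i$ costs at most $\nu_i$. Altogether,

$$\sqrt{Y_{j+1}(s)}\le e^{-L}+\Omega+3.5\,\nu_j\le\frac{M^2}{m^2}\bar X_j(s)+\frac{2^{-j/2}}2 .$$

Here we used $e^{-L}\le1/(8n)\le2^{-j/2}/4$ and $5M\nu_j/m\le2^{-j/2}/4$.

Now square this inequality. By (15) and (19), $\bar X_j(s)^2\le\iota eM(GY_j(s)+\gamma^H)$. Since $2e\iota M^5/m^4\le1/(8H^2)$, we obtain (20).

**Step 5: solving the recursion.** Define

$$Y=\max_{1\le j\le N+1}(Y_j-2^{1-j})_+\in[0,1],\qquad A=\frac{GY+\gamma^H}{8H^2}.$$

For $s\in\Gamma$, let $j_s$ be the first epoch in $\{1,\dots,N\}$ that is not effective, or $N+1$ if there is none. We have $Y_1\le1$ and $GY_j\le GY+H2^{1-j}$. Together with (20), this gives

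$$Y_j(s)\le A(s)+2^{1-j}\qquad\text{for }j\le j_s .$$

If $j_s\le N$, the remaining indices satisfy $Y_j(s)\le Y_{j_s}(s)\le A(s)+2^{1-j_s}$. Since epoch $j_s$ is not effective,

$$\hat d(s)\,2^{1-j_s}\le\min\Big\{d_\star(s),\frac{2eL}{m\bar\eta n}\Big\}.$$

Summing over $\Gamma$, and using $Y\le1$ on $\Gamma^c$,

$$\langle\hat d,Y\rangle\le\langle\hat d,A\rangle+\frac{2eL}m\,\mathcal C(\bar\eta n)+\hat d(\Gamma^c).\tag{21}$$

In $G^2$, each power $\mathsf Q^i$ with $i\le2H-2$ appears at most $H$ times. Thus $\langle\hat d,GY\rangle\le H\langle\hat d,Y\rangle+H^2\gamma^H$, and

$$\langle\hat d,A\rangle\le\tfrac18\langle\hat d,Y\rangle+\tfrac14\gamma^H .$$

We have $\iota^{-2}\ge4096H^4$ and $\mathcal C(\bar\eta n)\ge1/n$. Hence each of $\gamma^H$, $H/n$ and $2eL\,\mathcal C(\bar\eta n)/m$ is at most $\mathcal Z$. By (18) and (21), $\langle\hat d,Y\rangle\le40\mathcal Z$.

Finally, $Y_{N+1}\le Y+2^{-N}\le Y+1/n$. By (19),

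$$X_T(\rho)\le eM\big(40\mathcal Z+H/n+\gamma^H\big)\le120M\mathcal Z .$$

This is the first inequality of the theorem. The second follows from $\mathcal C(\bar\eta n)\le(N+1)\mathcal C(T)/\bar\eta$, together with $N+1\le2L$, $\ H\le3LM$ and $V\le M$. □

## D Application to Common f-Divergences

**Proof of Corollary 5.6.** For every policy, the unregularized value exceeds the regularized one by an amount in $[0,\lambda\mathrm d/(1-\gamma)]=[0,\epsilon/2]$. It thus suffices to reach regularized accuracy $\epsilon/2$. By Theorem 5.5, this takes $C|\mathcal S|/((1-\gamma)\epsilon)$ transitions up to logarithmic factors. It remains to bound $C$.

**Kullback–Leibler.** Here $\omega=\kappa=1$ and $w=\pi_x$. We may take $\mathrm d=\chi=\log(1/p)$, because $\max_ax_a-\langle w,x\rangle=\log\max_au_a-\mathrm D(\pi_x)$. Moreover $\underline h\ge pe^{-R}$ and $E\le e^{V/\lambda}\le e^R$. The logarithms of $1/\lambda$, $1/p$, $K$ and $1/(1-\gamma)$ are all at most $R$. Hence $\log C=O(R)$, and

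$$R=O\Big(\frac{\log K\,\log(1/p)}{(1-\gamma)^2\epsilon}\Big).$$

**$\alpha$-Tsallis.** Here $f'(u)=(1-u^{\alpha-1})/(1-\alpha)$ and $f''(u)=u^{\alpha-2}$. We may take $\omega=p^{\alpha-1}$, $\kappa=2p^{\alpha-1}$ and $\mathrm d=1/(\alpha(1-\alpha))$. Jensen's inequality gives $\sum_ah_a\ge1$. Therefore

$$\max_ax_a-\langle w,x\rangle\le\frac{\sum_aw_au_a^{\alpha-1}}{1-\alpha}=\frac1{(1-\alpha)\sum_ah_a}\le\frac1{1-\alpha}=:\chi .$$

Also $\underline h\ge p(1+R)^{-(2-\alpha)/(1-\alpha)}$.

Put $\Xi=1/(p(1-\gamma)\epsilon)\ge2$. The quantities $R$, $\omega/\underline h$, $1/m$, $M$ and $\omega V/\lambda$ are all at most $\Xi^{O_\alpha(1)}$. Thus $k=O_\alpha(\log\Xi/(1-\gamma))$. The second term in the definition of $E$ gives $\log C=O_\alpha(\log^2\Xi/(1-\gamma))$. □

## E Lower Bounds

### E.1 Proof of Theorem 6.1

We use Assouad's method (Tsybakov, 2009, Chapter 2). Add two absorbing states, with rewards $1$ and $0$. Their optimal regularized values are $1/(1-\gamma)$ and $0$.

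Every $s\in\mathcal S_1$ has reward zero and leads to one of these two states in a single step. The rewarding state is reached with probability $\frac12+\varsigma_s\Delta_s$ under a fixed action $a_1$, and with probability $\frac12$ under all other actions. Here the $\varsigma_s$ are independent uniform signs, and

$$\Delta_s^2=\tfrac1{32}\min\{1,1/(T\rho(s))\}.$$

In all these MDPs, $d_\star=\rho$ on $\mathcal S_1$, and

$$\mathcal C(T)\le\sum_{s\in\mathcal S_1}\min\{\rho(s),1/T\}+\frac2T\le3\sum_{s\in\mathcal S_1}\min\{\rho(s),1/T\}.\tag{22}$$

Fix $s$ and the signs of all other states. Flipping $\varsigma_s$ moves the $a_1$-coordinate of $q_{v_\star}(s,\cdot)/\lambda$ by $2\gamma\Delta_s/(\lambda(1-\gamma))$. By Lemma 4.1(a), the diagonal entries of $J$ are at least $\underline h/2$ on $\Theta$. The optimal probability $\pi_\star(a_1|s)$ therefore moves by at least

$$\Delta'_s=\frac{\gamma\underline h\Delta_s}{\lambda(1-\gamma)} .$$

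The state $s$ is visited $T\rho(s)$ times in expectation. By the chain rule, the KL divergence between the two laws of the data is at most $16T\rho(s)\Delta_s^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaging over $\varsigma_s$, we get $|\hat\pi(a_1|s)-\pi_\star(a_1|s)|\ge\Delta_s'/2$ with probability at least $1/4$.

By $v_{\hat\pi}\le v_\star$, Lemma 4.1(d) and Pinsker's inequality,

$$v_\star(s)-v_{\hat\pi}(s)\ge\frac{2\lambda}\omega\big(\hat\pi(a_1|s)-\pi_\star(a_1|s)\big)^2 .$$

The expected gap, averaged over the signs, is thus at least

$$\sum_s\rho(s)\frac{\lambda(\Delta_s')^2}{8\omega}=\frac{\gamma^2\underline h^2}{256\,\omega\lambda(1-\gamma)^2}\sum_{s\in\mathcal S_1}\min\{\rho(s),1/T\}.$$

Some choice of signs attains at least this average, and (22) concludes. □

### E.2 Proof of Proposition 6.2

Take states $0,\dots,\ell$ and an absorbing sink, and start at $0$. At each state $i<\ell$, one action leads to $i+1$ and all other actions lead to the sink. State $\ell$ is absorbing with reward $1$, and all other rewards are zero.

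At $\theta=0$, both $\mathrm D(\pi_{\theta(s)})$ and $J(\theta(s))\theta(s)$ vanish. The estimator (5) is therefore zero on every trajectory that misses $\ell$. While $\theta=0$, each trajectory reaches $\ell$ with probability at most $K^{-\ell}$. Hence $\theta_T=0$ with probability at least $1/2$.

The value of $\theta=0$ is $\gamma^\ell K^{-\ell}\ell\le\gamma^\ell\ell/4$. Following the chain and then playing $\pi_{\rm ref}$ gives a value of at least $\gamma^\ell\ell-\lambda\mathrm d\,\ell$. Since $\gamma^\ell\ge1/4$, the gap is at least $(3/16-1/16)\ell=\ell/8$. □
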